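# Quantum Simulated Annealing without a Spectral Gap: A Quadratic Speedup in the Wasserstein Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum simulated annealing is quadratically faster than Markov chain Monte Carlo as a function of the spectral gap. For multimodal targets the gap is often exponentially small, so this guarantee is exponential even when classical annealing takes polynomial time. We show that no gap is needed. If the annealing curve has action $\mathcal A$, then $O((1+\sqrt{\mathcal A})/\varepsilon)$ quantum walk steps prepare a coherent sample of the target to error $\varepsilon$. For the geometric interpolation of two $\beta$-smooth potentials on $\mathbb R^d$, we obtain
$$\widetilde O\big((1+d^{1/4}\sqrt{\beta\mathcal A})/\varepsilon\big)$$
value and gradient queries, where $\mathcal A$ is the Wasserstein action. The same number of queries estimates the normalizing constant to relative error $\varepsilon$. In every fixed dimension $d\ge3$, both bounds are optimal up to logarithms, and classical algorithms need quadratically more queries.

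## 1 Introduction

Sampling from a density $\pi\propto e^{-V}$ and computing its normalizing constant are the two basic computations of Bayesian inference and of energy-based learning. When $\pi$ is multimodal, the standard approach to both is annealing. One chooses a curve $(\pi_\theta)_{\theta\in[0,1]}$ from a simple distribution to $\pi$, and runs a Markov chain whose target moves along the curve.

Quantum simulated annealing (QSA) follows the same curve with the coherent samples $\sqrt{\pi_\theta}$ (Aharonov & Ta-Shma, 2003; Somma et al., 2008; Wocjan & Abeyesinghe, 2008). It uses a quantum walk to separate $\sqrt{\pi_\theta}$ from every other eigenvector. This costs about $\gamma^{-1/2}$ steps per stage, where $\gamma$ is the spectral gap of the chain. Two well-separated modes suffice to make that cost exponential.

Classical annealing is not limited by the gap. The annealed Langevin diffusion reaches KL divergence $\varepsilon^2$ in time $O(\mathcal A/\varepsilon^2)$, where the action $\mathcal A$ is the integrated squared Wasserstein speed of the curve (Guo et al., 2025a). The action can be polynomial when $1/\gamma$ is exponential. In that regime the guarantees for QSA are exponentially worse than the classical ones. QSA has been tried heuristically without regard to the gap (Lemieux et al., 2020), but to our knowledge the following question has been open:

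*Does annealing admit a quadratic quantum speedup when the underlying chains do not mix?*

We prove that it does. Our algorithm keeps the annealing parameter $\theta$ in superposition and lets the quantum walk itself advance it. It never tries to isolate the stationary state.

**Contributions.**

- In Sec. 4 we introduce a *clocked quantum walk*, whose error after $T$ steps is $O((1+\sqrt{\mathcal A})/T)$. The bound holds for arbitrary reversible chains, including reducible ones.
- The walk also preserves global phase, which yields the normalizing constant at the same cost. This improves the bounds we know of even when there is a gap.
- In Sec. 5 we implement the walk for smooth potentials on $\mathbb R^d$, with no convexity or isoperimetry.
- In Sec. 6 we prove a quantum lower bound that matches in $\beta$, $\mathcal A$ and $\varepsilon$, and a classical lower bound that is its square.

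**Comparison of quantitative results.** Tab. 1 lists the bounds. For finite chains, cost is the number of walk steps and $M$ is the length of a cooling schedule. On $\mathbb R^d$, cost is the number of queries and $\kappa$ is the condition number. With a gap, a coherent sample can be prepared at a cost logarithmic in $1/\varepsilon$. Thm. 4 shows that this is impossible under a bound on the action alone.

*Table 1: Costs up to logarithms. Our bounds are displayed for $\mathcal A\ge1$ on finite chains and for $\beta\mathcal A\ge1$ on $\mathbb R^d$.*

| Setting | Algorithm | Sampling | Normalizing constant |
|---|---|---|---|
| Chain, gap $\gamma$ | Wocjan & Abeyesinghe (2008); Cornelissen & Hamoudi (2023) | $M/\sqrt\gamma$ | $M^{3/2}/(\varepsilon\sqrt\gamma)$ |
| Chain, gap $\gamma$ | **Cor. 2** | – | $M/(\varepsilon\sqrt\gamma)$ |
| Chain, no gap | **Cor. 1** | $\sqrt{\mathcal A}/\varepsilon$ | $\sqrt{\mathcal A}/\varepsilon$ |
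| Strongly log-concave | Childs et al. (2022) | $\sqrt\kappa\,d$ | $\sqrt\kappa\,d^{3/2}/\varepsilon$ |
| Strongly log-concave | **Ex. 2** | $\sqrt\kappa\,d^{3/4}/\varepsilon$ | $\sqrt\kappa\,d^{3/4}/\varepsilon$ |
| Smooth, no gap | Guo et al. (2025a,b), classical | $d\beta^2\mathcal A^2/\varepsilon^6$ | $d\beta^2\mathcal A^2/\varepsilon^4$ |
| Smooth, no gap | **Thm. 3** | $d^{1/4}\sqrt{\beta\mathcal A}/\varepsilon$ | $d^{1/4}\sqrt{\beta\mathcal A}/\varepsilon$ |

**Related works.**

1. *Quantum samplers that use a gap.* QSA builds on the walk of Szegedy (2004). Its use for partition functions was developed by Montanaro (2015), Harrow & Wei (2020), Arunachalam et al. (2022) and Cornelissen & Hamoudi (2023). In continuous space, known speedups assume strong log-concavity (Childs et al., 2022; Liu et al., 2026) or scale with an isoperimetric constant (Ozgul et al., 2024; Leng et al., 2025). Olivucci et al. (2026) prove a quantum–classical separation in terms of the exponential of the oscillation of the potential.

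2. *Quantum techniques that avoid a gap.* Adiabatic theorems without a gap are known (Avron & Elgart, 1999), and have been used for query algorithms (Brandeho & Roland, 2015). Their rates involve the derivative of an auxiliary solution, which the action does not control. Witness vectors replace the gap in state conversion (Lee et al., 2011) and in walks on electric networks (Belovs, 2013). The vector $w_\theta$ in our proof is such a witness, and is a catalyst in the sense of Belovs & Yolcu (2023) and Belovs et al. (2024). The generic state conversion theorems in this line pay $\varepsilon^{-2}$, whereas our walk pays $\varepsilon^{-1}$. Quantum clocks go back to Feynman (1985).

3. *Classical annealing and proximal sampling.* Guo et al. (2025a,b) bound the cost of annealing by the action. They compare the algorithm with a reference evolution that contains the unknown velocity field, and our proof also uses a comparison of this kind. He et al. (2026) develop the action for discrete chains. On $\mathbb R^d$ we quantize the proximal sampler of Lee et al. (2021), using the step size and the two-point rejection rule of Fan et al. (2023).

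**Notations and definitions.** We write $a\lesssim b$ or $a=O(b)$ for inequality up to a universal constant, and $\widetilde O$ also omits logarithms. A $C^2$ function is $\beta$-smooth if its Hessian has operator norm at most $\beta$. The Hellinger distance is $\|\sqrt\mu-\sqrt\nu\|_{L^2}$, and it dominates total variation. We write $\mathbb E_\theta$ for expectation under $\pi_\theta$, and $\mathfrak n_\eta$ for the density of $\mathcal N(0,\eta I_d)$.

## 2 Preliminaries

### 2.1 Curves of Probability Measures

Let $\pi_\theta=e^{-V_\theta}/Z_\theta$ be densities on a space $\mathcal X$, either finite or $\mathbb R^d$, and let $s_\theta=\partial_\theta\log\pi_\theta$. On $\mathbb R^d$ we use the Dirichlet form $\mathcal E_\theta(f)=\mathbb E_\theta\|\nabla f\|^2$. On a finite set, given a transition matrix $K_\theta$ reversible with respect to $\pi_\theta$, we use
$$\mathcal E_\theta(f)=\tfrac12\sum_{x,y}\pi_\theta(x)K_\theta(x,y)|f(x)-f(y)|^2 .$$
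The **speed** $|\dot\pi|_\theta$ is the smallest constant such that
$$|\mathbb E_\theta[s_\theta f]|\le|\dot\pi|_\theta\,\mathcal E_\theta(f)^{1/2}\quad\text{for all }f.\tag{1}$$
On $\mathbb R^d$, $f$ ranges over $C_c^\infty$, or equivalently over the Sobolev space $H^1(\pi_\theta)$, in which $C_c^\infty$ is dense. Real and complex $f$ give the same constant. The **action** and the **Fisher action** are
$$\mathcal A=\int_0^1|\dot\pi|_\theta^2\,d\theta,\qquad\mathcal I=\int_0^1\mathbb E_\theta s_\theta^2\,d\theta .$$
On $\mathbb R^d$, $\mathcal A$ is the integrated squared $W_2$ metric derivative (Ambrosio et al., 2008, Thm. 8.3.1). Our proofs use only (1).

If $\gamma\operatorname{Var}_\theta f\le\mathcal E_\theta(f)$ for all $f$, then Cauchy–Schwarz gives
$$|\dot\pi|_\theta^2\le\gamma^{-1}\mathbb E_\theta s_\theta^2.\tag{2}$$
There is no converse, since (1) ignores slow functions that are uncorrelated with $s_\theta$.

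### 2.2 Witnesses

Let $J:L^2(\mathcal X)\to\mathcal H$ be an isometry into a separable Hilbert space, and let $P=JJ^*$.

**Lemma 1.** *Let $\Pi_\theta$ be an orthogonal projection on $\mathcal H$. Suppose that $|\mathbb E_\theta[s_\theta f]|\le a\|\Pi_\theta J(f\sqrt{\pi_\theta})\|$ for all bounded $f$. Then there is $w_\theta$ with*
$$\Pi_\theta w_\theta=w_\theta,\qquad Pw_\theta=J\,\partial_\theta\sqrt{\pi_\theta},\qquad\|w_\theta\|\le a/2 .$$

*Proof.* Put $D=\Pi_\theta J$ and $u=\partial_\theta\sqrt{\pi_\theta}=\frac12s_\theta\sqrt{\pi_\theta}$. The vectors $f\sqrt{\pi_\theta}$ are dense, so $D\phi\mapsto\langle u,\phi\rangle$ is a well-defined functional of norm at most $a/2$. Let $w_\theta$ be its Riesz representative in the closure of the range of $D$. Then $J^*w_\theta=D^*w_\theta=u$. ∎

This vector equals $\lim_{t\downarrow0}D(D^*D+t)^{-1}u$, so it is measurable in $\theta$.

### 2.3 Two Standard Tools

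**Lemma 2** (Fixed-point amplification; Gilyén et al., 2019, Thm. 27 of the arXiv version). *Let $U$ be a unitary, $E$ an orthogonal projection and $\phi$ a unit vector with $\|EU\phi\|>a>0$. There is a circuit, depending only on $a$ and $\delta$, that maps $\phi$ to within $\delta$ of $EU\phi/\|EU\phi\|$. It uses one ancilla qubit and $O(a^{-1}\log(1/\delta))$ applications of $U$, $U^*$ and controlled reflections about $E$ and $\phi$.*

The circuit acts within two-dimensional subspaces, so the lemma holds in any Hilbert space.

**Lemma 3** (Maurey–Pisier inequality; Pisier, 1986). *If $h\in C^1(\mathbb R^d)$ and $z,z'$ are independent standard Gaussian vectors, then $\mathbb E e^{\lambda(h(z')-h(z))}\le\mathbb E e^{2\lambda^2\|\nabla h(z)\|^2}$ for every real $\lambda$.*

## 3 Problem Setup

We assume that $\sqrt{\pi_0}$ can be prepared, as it can when $\pi_0$ is uniform or Gaussian. For $\varepsilon\in(0,1)$ we consider two tasks.

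- **(S)** Prepare a state within distance $\varepsilon$ of $\sqrt{\pi_1}$ tensored with a fixed state. Measuring it gives a sample whose law is within Hellinger distance $\varepsilon$ of $\pi_1$.
- **(Z)** Estimate $\Delta=\log(Z_1/Z_0)$ to additive error $\varepsilon$ with probability $2/3$, given a bound $\Lambda\ge\max(1,|\Delta|)$. Our costs depend on $\Lambda$ only through logarithms.

**Assumption 1** (Finite chains). *The map $\theta\mapsto V_\theta(x)$ is continuous and piecewise $C^1$. We can query $V_\theta(x)$. We can also apply a unitary $O_\theta$, measurable in $\theta$, and its inverse, where $O_\theta|x,0\rangle=\sum_y\sqrt{K_\theta(x,y)}\,|x,y\rangle$.*

**Assumption 2** (Smooth potentials). *The map $(\theta,x)\mapsto V_\theta(x)$ is $C^1$ on $[0,1]\times\mathbb R^d$, and each $V_\theta$ is $\beta$-smooth. We can query $(V_\theta(x),\nabla V_\theta(x))$. Moreover,*
$$\sup_{\theta,x}\frac{|\partial_\theta V_\theta(x)|}{1+\|x\|^2}<\infty,\qquad\int(1+\|x\|^4)\sup_\theta e^{-V_\theta(x)}\,dx<\infty .$$

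The last two conditions are qualitative and enter no bound. By dominated convergence, they make $\theta\mapsto\pi_\theta^{1/2+i\tau}$ continuously differentiable in $L^2$ for every real $\tau$.

We count queries, and allow any unitary that does not depend on the input. Registers for $\theta$ and for points of $\mathbb R^d$ are continuous. Queries may be controlled and made in superposition, at a point $(\theta,x)$ determined by the other registers. The answer is added to a discrete register, rounded to a precision of the algorithm's choice. Our constructions tolerate sufficiently fine rounding, so we omit it from the formulas. The algorithm is given upper bounds on the actions that appear in its cost, and the theorems hold with those bounds in place of the exact values.

## 4 Analysis of the Clocked Quantum Walk

### 4.1 The Algorithm

Let $P$ be an orthogonal projection on $\mathcal H$, and let $(R_\theta)_{\theta\in[0,1]}$ be a measurable family of unitaries. The usual quantum walk at a fixed $\theta$ is $(P-(I-P))R_\theta$. We add a clock register $L^2(\mathbb R)$ that holds $\theta$, and let the clock advance only in the range of $P$.

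Set $R_\theta=R_0$ for $\theta<0$ and $R_\theta=R_1$ for $\theta>1$. Let $R$ be the unitary on $L^2(\mathbb R;\mathcal H)$ that applies $R_\theta$ at clock value $\theta$. For an integer $T\ge1$, put $c=1/T$ and
$$C=(1-c\,\partial_\theta)(1+c\,\partial_\theta)^{-1},\qquad U=\big(C\otimes P-I\otimes(I-P)\big)R .$$
The operator $C$ is the Fourier multiplier $(1-ick)/(1+ick)$. It is therefore unitary, and it needs no queries. It acts on slowly varying functions nearly as a shift by $2c$, and it satisfies the exact identity
$$C(u+cu')=u-cu'\qquad\text{for all }u\in H^1(\mathbb R;\mathcal H).\tag{3}$$

The clock starts in $b(\theta)=\sqrt{630}\,\theta^2(1+\theta)^2\,\mathbf 1_{[-1,0]}(\theta)$. This function lies in $H^2(\mathbb R)$, with
$$\|b\|_2=1,\quad\|b\|_\infty\le2,\quad\|b'\|_2\le4,\quad\|b'\|_\infty\le5,\quad\|b''\|_2\le23 .$$
Write $b_t(\theta)=b(\theta-2ct)$, so that $b_T$ is supported on $[1,2]$.

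> **Algorithm 1: Clocked quantum walk**
>
> **Input:** a state $\psi_0$, the projection $P$, the unitaries $R_\theta$, and $T$.
> 1. Prepare $b\otimes\psi_0$.
> 2. Repeat $T$ times: apply $R$, then apply $C\otimes P-I\otimes(I-P)$.
>
> **Output:** the register $\mathcal H$.

### 4.2 Convergence Analysis

**Theorem 1.** *Let $(\psi_\theta)_{\theta\in[0,1]}$ be an absolutely continuous curve of unit vectors in the range of $P$. Suppose that there are vectors $w_\theta$ such that, for almost every $\theta$,*
$$\partial_\theta\psi_\theta=Pw_\theta,\qquad\|R_\theta w_\theta+w_\theta\|\le\delta\|w_\theta\|,$$
*and that $\|R_\theta\psi_\theta-\psi_\theta\|\le\delta$ for every $\theta$. If $\int_0^1\|w_\theta\|^2d\theta\le W^2$, then*
$$\big\|U^T(b\otimes\psi_0)-b_T\otimes\psi_1\big\|\le\frac{31+10W}{T}+\delta\,(5T+2W).$$

*Proof.* Extend $\psi$ by constants and $w$ by zero outside $[0,1]$. Define the reference vectors
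$$\Phi_t=(b_t+cb_t')\psi-c\,b_tw\in L^2(\mathbb R;\mathcal H).$$
By hypothesis, $R\Phi_t$ is within $\delta(1+4c+2cW)$ of
$$\Psi_t=(b_t+cb_t')\psi+c\,b_tw .$$
Since $Pw=\psi'$, the product rule gives $P\Psi_t=b_t\psi+c(b_t\psi)'$. Hence (3) gives
$$CP\Psi_t=(b_t-cb_t')\psi-c\,b_tPw .$$
Also $-(I-P)\Psi_t=-c\,b_t(I-P)w$. Adding these two vectors and subtracting $\Phi_{t+1}$ leaves
$$\big[b_t-b_{t+1}-c(b_t'+b_{t+1}')\big]\psi+c\,(b_{t+1}-b_t)w .\tag{4}$$
The bracket is the error of the trapezoid rule. At $\theta$ it equals $-\int_{-c}^{c}u\,b_t''(\theta-c+u)\,du$, so its $L^2$ norm is at most $c^2\|b''\|_2\le23c^2$. The second term of (4) has norm at most $2c^2\|b'\|_\infty W\le10c^2W$. Therefore
$$\|U\Phi_t-\Phi_{t+1}\|\le c^2(23+10W)+\delta(1+4c+2cW).$$
Because $U$ is unitary, these errors add over the $T$ steps. Finally, $w$ vanishes almost everywhere on the supports of $b_0$ and $b_T$. So $\Phi_0$ is within $4c$ of $b\otimes\psi_0$, and $\Phi_T$ is within $4c$ of $b_T\otimes\psi_1$. ∎

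The algorithm never computes $w_\theta$. If $\theta$ were a classical parameter, the reference vector would have to carry $w_\theta$ from one value of $\theta$ to the next, and the error would involve $\partial_\theta w_\theta$. Here $w_\theta$ stays at clock value $\theta$, and only its scalar coefficient changes.

### 4.3 Normalizing Constants

Thm. 1 controls the global phase of the output. We use this by following the curve $\pi_\theta^{1/2+i\tau}$, whose phase contains $\log Z_\theta$.

**Theorem 2.** *Let $\mathcal H=L^2(\mathcal X;\mathcal H')$ and $(J\phi)(x)=\phi(x)e_x$ for fixed unit vectors $e_x\in\mathcal H'$. Suppose that the hypotheses of Thm. 1 hold with $P=JJ^*$, $\psi_\theta=J\sqrt{\pi_\theta}$ and $\delta\le c_0\varepsilon/(1+W)$, for a small universal $c_0$. Then (Z) can be solved with $\widetilde O((1+W)/\varepsilon)$ controlled applications of $R$ and queries to $V$.*

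*Proof.* Fix $\tau\in[0,2/\varepsilon]$. Let $G_\theta$ be multiplication by $e^{-i\tau V_\theta(x)}$, which costs two queries and commutes with $P$. Define
$$R^\tau_\theta=G_\theta R_\theta G_\theta^*,\qquad\psi_\theta^\tau=J\pi_\theta^{1/2+i\tau}=Z_\theta^{-i\tau}G_\theta\psi_\theta,\qquad w_\theta^\tau=(1+2i\tau)Z_\theta^{-i\tau}G_\theta w_\theta .$$
Since $\partial_\theta\pi_\theta^{1/2+i\tau}=(1+2i\tau)\pi_\theta^{i\tau}\partial_\theta\sqrt{\pi_\theta}$, we have $\partial_\theta\psi^\tau_\theta=Pw^\tau_\theta$. So Thm. 1 applies with the same $\delta$ and with $(1+2\tau)W$ in place of $W$. Note that $R_\theta^\tau$ does not involve $Z_\theta$.

Apply $G_0$ to $\psi_0$, run Alg. 1 with $R^\tau$ for $O((1+\tau)(1+W))$ steps, and apply $G_1^*$. The result is within $1/20$ of
$$e^{-i\tau\Delta}\;b(\cdot-2)\otimes\psi_1 .$$
Its inner product with the output for $\tau=0$ is within $1/10$ of $e^{-i\tau\Delta}$. Hadamard tests estimate the real and imaginary parts of this inner product to within $1/10$. They thus determine the angle $\tau\Delta$, modulo a full turn, to within $1/2$. The failure probability is exponentially small in the number of repetitions.

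We remove the ambiguity by doubling, as in Kitaev (1995). Let $\tau_j=2^j/\Lambda$ for $j=0,\dots,k$, where $k$ is the first index with $\tau_k\ge1/\varepsilon$. Suppose that the current estimate is within $1/\tau_j$ of $\Delta$, as the estimate $0$ is for $j=0$. The values consistent with the measured angle are more than $6/\tau_j$ apart, and one of them is within $1/(2\tau_j)$ of $\Delta$. That value is the one closest to the current estimate, and we adopt it.

With $O(\log(k+2))$ repetitions per level, all levels succeed with probability $2/3$. The total cost is $O((1+W)(k+1/\varepsilon)\log(k+2))$. ∎

### 4.4 Finite Markov Chains

**Corollary 1.** *Under Assump. 1, (S) takes $\lceil(31+8\sqrt{\mathcal A})/\varepsilon\rceil$ walk steps and (Z) takes $\widetilde O((1+\sqrt{\mathcal A})/\varepsilon)$ walk steps.*

*Proof.* Let $J\phi=\phi\otimes|0\rangle$, $R_\theta=O_\theta^*\,\mathrm{SWAP}\,O_\theta$ and $\Pi_\theta=(I-R_\theta)/2$. By reversibility,
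$$O_\theta\Pi_\theta J(f\sqrt{\pi_\theta})=\tfrac12\sum_{x,y}\sqrt{\pi_\theta(x)K_\theta(x,y)}\,\big(f(x)-f(y)\big)|x,y\rangle .$$
This vector has squared norm $\mathcal E_\theta(f)/2$. Taking $f=1$ gives $R_\theta\psi_\theta=\psi_\theta$. Lem. 1 with $a=\sqrt2|\dot\pi|_\theta$ gives witnesses with $R_\theta w_\theta=-w_\theta$ and $W^2=\mathcal A/2$. Apply Thms. 1 and 2 with $\delta=0$. ∎

The next consequence is proved in App. C.

**Corollary 2.** *Let $H:\mathcal X\to[0,n]$. Suppose that we are given inverse temperatures $\zeta_0<\dots<\zeta_M$ such that consecutive coherent samples of the measures $\propto e^{-\zeta_iH}$ have inner product $\Omega(1)$. If the chains have gap at least $\gamma$ throughout $[\zeta_0,\zeta_M]$, then (Z) for the two endpoints takes $\widetilde O(M/(\varepsilon\sqrt\gamma))$ walk steps. The omitted logarithms include that of $n(\zeta_M-\zeta_0)$.*

For integer-valued $H$ with minimum zero, such schedules with $M=\widetilde O(\sqrt{\log|\mathcal X|})$ can be found in $\widetilde O(\sqrt{\log|\mathcal X|/\gamma})$ walk steps (Harrow & Wei, 2020; Arunachalam et al., 2022). The total cost is then $\widetilde O(\log^{1/2}|\mathcal X|/(\varepsilon\sqrt\gamma))$. This is the square root of the classical bound of Štefankovič et al. (2009). Cornelissen & Hamoudi (2023) obtain $\log^{3/4}|\mathcal X|$ in place of $\log^{1/2}|\mathcal X|$.

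## 5 Analysis of Quantum Annealing on $\mathbb R^d$

We now build $R_\theta$ from value and gradient queries. We first choose an ideal reflection and bound its witnesses by the Wasserstein speed. We then implement the reflection and state the resulting complexity.

### 5.1 Choice of the Reflection

Fix $\eta>0$. Let $X\sim\pi_\theta$ and $Y=X+\sqrt\eta\,\xi$, where $\xi$ is an independent standard Gaussian vector. Let $\varphi_{\theta,y}$ be the square root of the conditional density of $X$ given $Y=y$:
$$\varphi_{\theta,y}(x)^2\propto\exp\big(-V_\theta(x)-\|x-y\|^2/(2\eta)\big).$$
The space $\mathcal H$ has registers $x,y\in\mathbb R^d$ and an ancilla. The ancilla consists of a further copy of $L^2(\mathbb R^d)$ and two qubits, and its resting state is $\omega=\sqrt{\mathfrak n_1}\otimes|00\rangle$. Set
$$(J\phi)(x,y)=\phi(x)\sqrt{\mathfrak n_\eta(y-x)}\;\omega .$$
The projection $P=JJ^*$ does not depend on the potential. Let $Q_\theta$ be the projection that, for each $y$, projects the other registers onto $\varphi_{\theta,y}\otimes\omega$. It fixes $\psi_\theta=J\sqrt{\pi_\theta}$.

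**Lemma 4.** *For almost every $\theta$ there is $w_\theta$ with $Q_\theta w_\theta=0$, $Pw_\theta=\partial_\theta\psi_\theta$ and*
$$2\|w_\theta\|\le(\mathbb E_\theta s_\theta^2)^{1/2}+|\dot\pi|_\theta/\sqrt\eta .$$

*Proof.* For bounded $f$, let $g(y)=\mathbb E[f(X)\mid Y=y]$. If $p$ is the joint density of $(X,Y)$, then $J(f\sqrt{\pi_\theta})=f(x)\sqrt p\,\omega$, and $Q_\theta$ maps this vector to $g(y)\sqrt p\,\omega$. Hence
$$E^2:=\|(I-Q_\theta)J(f\sqrt{\pi_\theta})\|^2=\mathbb E|f(X)-g(Y)|^2 .$$
Let $F(x)=\mathbb E\,g(x+\sqrt\eta\,\xi)$. This function is smooth and bounded, with
$$\nabla F(x)=\eta^{-1/2}\,\mathbb E\big[(g(x+\sqrt\eta\,\xi)-f(x))\,\xi\big].$$
The coordinates of $\xi$ are orthonormal, so Bessel's inequality gives $\mathbb E_\theta\|\nabla F\|^2\le E^2/\eta$. Now write
$$\mathbb E_\theta[s_\theta f]=\mathbb E\big[s_\theta(X)(f(X)-g(Y))\big]+\mathbb E_\theta[s_\theta F].$$
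In absolute value, the first term is at most $(\mathbb E_\theta s_\theta^2)^{1/2}E$. By (1), the second is at most $|\dot\pi|_\theta E/\sqrt\eta$. Apply Lem. 1 with $\Pi_\theta=I-Q_\theta$. ∎

### 5.2 Implementation of the Reflection

A larger $\eta$ shortens the witnesses but makes $\varphi_{\theta,y}$ harder to prepare. The next lemma, proved in App. A, shows that $\eta$ can be nearly as large as $1/(\beta\sqrt d)$.

**Lemma 5.** *Let $\lambda\ge8$ and $\eta=1/(4\lambda\beta\sqrt{d+1})$. With $O(\lambda)$ queries one can apply, controlled on $\theta$, a unitary $R_\theta$ such that*
$$\|R_\theta\psi_\theta-\psi_\theta\|\lesssim e^{-\lambda/2},\qquad\|R_\theta w+w\|\lesssim e^{-\lambda/2}\|w\|\ \text{ whenever }Q_\theta w=0 .$$

### 5.3 Complexity of the Algorithm

**Theorem 3.** *Under Assump. 2, let $\Gamma=(1+\mathcal I+\sqrt d\,\beta\mathcal A)^{1/2}$. Then (S) can be solved with*
$$O\Big(\frac\Gamma\varepsilon\log^{3/2}\frac{2\Gamma}\varepsilon\Big)$$
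*queries, and (Z) with $\widetilde O(\Gamma/\varepsilon)$ queries. If each $\partial_\theta V_\theta$ is also $\beta$-smooth, then*
$$\Gamma\lesssim1+d^{1/4}\sqrt{\beta\mathcal A}.$$

*Proof.* Take $\lambda=C_1\log(2\Gamma/\varepsilon)$ for a large universal $C_1$, and take $\eta$ as in Lem. 5. By Lem. 4 we may set $W^2=(\mathcal I+\mathcal A/\eta)/2$, so that $1+W\lesssim\sqrt\lambda\,\Gamma$. By Lem. 5, the hypotheses of Thm. 1 hold with $\delta\lesssim e^{-\lambda/2}$. For large $C_1$, this is at most any prescribed constant times $\varepsilon^2/(1+W)$.

With $T=\lceil2(31+10W)/\varepsilon\rceil$, the output of Alg. 1 is therefore within $\varepsilon$ of $b_T\otimes J\sqrt{\pi_1}$. The substitution $y\mapsto y-x$ turns this vector into $\sqrt{\pi_1}$ tensored with a fixed state. The cost is $O(\lambda T)$ queries. Thm. 2 gives the bound for (Z). The last claim follows from $\mathcal I\le1+2\sqrt d\,\beta\mathcal A$, which is Lem. 6 in App. B. ∎

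The extra hypothesis holds, with $2\beta$ in place of $\beta$, for the geometric path $V_\theta=(1-\theta)V_0+\theta V_1$ between any two $\beta$-smooth potentials. The following examples are verified in App. C. The first uses a class of targets studied by Guo et al. (2025a), with a different curve.

**Example 1.** Let $e^{-V}\propto\sum_ip_i\,\mathcal N(y_i,I)$, where all $\|y_i\|=r\ge1$ and the centers and weights are unknown. Along $V_\theta(x)=V(\theta x)+(1-\theta^2)\|x\|^2/2$, both tasks take $\widetilde O(d^{1/4}r^2/\varepsilon)$ queries.

For two antipodal centers of equal weight the gap is $e^{-\Omega(r^2)}$, so bounds based on the gap are exponential in $r^2$.

**Example 2.** Let $V$ be $\alpha$-strongly convex and $\beta$-smooth, with a known minimizer, and let $\kappa=\beta/\alpha$. Then both tasks take $\widetilde O(\sqrt\kappa\,d^{3/4}/\varepsilon)$ queries, starting from a Gaussian.

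For (Z), Childs et al. (2022) obtain $\widetilde O(\sqrt\kappa d^{3/2}/\varepsilon)$ and $\widetilde O((\kappa^{7/6}d^{7/6}+\kappa d^{4/3})/\varepsilon)$. For constant $\kappa$, our bound is below the classical lower bound $d^{1-o(1)}/\varepsilon^{2-o(1)}$ of Ge et al. (2020) in both $d$ and $\varepsilon$. For (S), the gain in this example concerns the coherent state. A classical sample of constant accuracy needs only $d^{o(1)}$ queries when $\kappa\le2$ (OpenAI, 2026).

## 6 Lower Bounds

**Theorem 4.** *There is a universal $\varepsilon_0>0$ such that the following holds for all $d\ge3$, $\beta>0$, $S\ge1$ and $\varepsilon\le\varepsilon_0$. Consider geometric paths that start at a known Gaussian, satisfy Assump. 2, have $\beta$-smooth $\partial_\theta V_\theta$, and have $\beta\mathcal A\le S$. Suppose that an algorithm solves (Z) on every such path, or outputs a sample within Hellinger distance $\varepsilon$ of $\pi_1$ on every such path. Then its worst-case number of queries is*
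$$\Omega\Big(\frac{\sqrt S}{\varepsilon\log^{3/2}(S/\varepsilon)}\Big)\ \text{ if it is quantum},\qquad\Omega\Big(\frac{S}{\varepsilon^2\log^3(S/\varepsilon)}\Big)\ \text{ if it is classical}.$$

*Sketch of proof.* Hide a well in one of $N$ disjoint balls in $\mathbb R^3$, and deepen it until it holds mass of order $m$. The Sobolev inequality gives $\beta\mathcal A=\widetilde O(m^2N)$. For $m$ of order $\varepsilon^2$, a sampler must locate the well with probability $\varepsilon^2$. For $m$ of order $\varepsilon$, an estimator of $\Delta$ must detect it. Both are unstructured search problems. The full proof is in App. D. ∎

## 7 Conclusions and Future Work

The quadratic quantum speedup of annealing does not require mixing. In every fixed dimension $d\ge3$, the worst-case query complexity of sampling and of normalization along smooth geometric paths is $\widetilde\Theta(\sqrt{\beta\mathcal A}/\varepsilon)$ when $\beta\mathcal A\ge1$.

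Three questions remain. We have not shown that the factor $d^{1/4}$ is necessary; it comes from the step size in Lem. 5. We have counted queries only, and a gate count would require discretizing the clock and the spatial registers. Finally, the action depends on how the curve is parametrized, and it would be useful to find a good parametrization adaptively when there is no gap.

## A Proof of Lemma 5

All operations below are controlled on $(\theta,y)$. Write $V=V_\theta$ and $\rho=\beta\eta=1/(4\lambda\sqrt{d+1})$. Discrete scratch registers are uncomputed exactly after use, and we omit them.

**Step 1: large gradients are rare.** Call $y$ *regular* if $\|\nabla V(y)\|\le2\sqrt{\beta d}\,e^{\lambda/2}$. Integration by parts gives $\mathbb E\|\nabla V(X)\|^2=\mathbb E\operatorname{tr}\nabla^2V(X)\le\beta d$. Hence
$$\mathbb E\|\nabla V(Y)\|^2\le2\beta d+2\beta^2\eta d\le4\beta d .$$
By Markov's inequality, $Y$ is regular with probability at least $1-e^{-\lambda}$. In Steps 2 and 3, $y$ is regular.

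**Step 2: centering.** Let $x_0=y$ and $x_{j+1}=y-\eta\nabla V(x_j)$. This iteration contracts by the factor $\rho$. Put $k=\lceil\lambda\rceil+2$. In the variable $z=(x-x_k)/\sqrt\eta$, the conditional density is proportional to $\mathfrak n_1(z)e^{-h(z)}$, where
$$h(z)=V(x_k+\sqrt\eta\,z)+\langle x_k-y,z\rangle/\sqrt\eta .$$
We have
$$\|\nabla h(0)\|=\frac{\|x_k-x_{k+1}\|}{\sqrt\eta}\le\rho^k\sqrt\eta\,\|\nabla V(y)\|\le2\rho^k\sqrt{\rho d}\,e^{\lambda/2}\le\frac\rho2 .$$
Since $h$ is $\rho$-smooth, $\|\nabla h(z)\|^2\le2\rho^2(1+\|z\|^2)$. Let $D=h(z')-h(z)$ for independent standard Gaussian $z,z'$. Lem. 3, with $t=4\lambda^2\rho^2=1/(4(d+1))$, gives
$$\mathbb E e^{\pm\lambda D}\le e^t(1-2t)^{-d/2}\le e^{t+2td}\le2 .\tag{5}$$

**Step 3: preparing the conditional state.** Use the $x$ register for $z$ and the continuous ancilla for $z'$, and start in $\sqrt{\mathfrak n_1}\otimes\omega$. With four queries, rotate the first qubit so that its amplitude on $|1\rangle$ is $\min(1,e^{(D-2)/2})$.

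For fixed $z'$, the flagged component is the following function of $z$, which we compare with its untruncated version:
$$u_{z'}=\sqrt{\mathfrak n_1}\,\min(1,e^{(D-2)/2}),\qquad u^\circ_{z'}=\sqrt{\mathfrak n_1}\,e^{(D-2)/2}=a(z')\,\widehat\varphi .$$
Here $\widehat\varphi\propto\sqrt{\mathfrak n_1}e^{-h/2}$ is the desired unit vector, and $a(z')>0$. By (5),
$$\mathbb E_{z'}\|u_{z'}-u^\circ_{z'}\|^2\le\mathbb E\big[e^{D-2}\mathbf 1_{D>2}\big]\le\mathbb E e^{\lambda(D-2)}\le2e^{-2\lambda}.$$
Jensen's inequality gives $a(z')^2\ge e^{h(z')-\mathbb Eh-2}$. Together with (5), it also gives $\mathbb E e^{-\lambda(h(z')-\mathbb Eh)}\le2$. So $a(z')\ge e^{-2}$ except with probability $2e^{-2\lambda}$.

Consequently, outside a set of $z'$ of Gaussian measure at most $4e^{-\lambda}$, both $a(z')\ge e^{-2}$ and $\|u_{z'}-u_{z'}^\circ\|\le e^{-\lambda/2}$ hold. For such $z'$,
$$\|u_{z'}\|>\frac{e^{-2}}2,\qquad\Big\|\frac{u_{z'}}{\|u_{z'}\|}-\widehat\varphi\Big\|\le2e^2e^{-\lambda/2}.$$

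Apply Lem. 2, controlled on $z'$, with $a=e^{-2}/2$ and accuracy $e^{-\lambda/2}$. Then flip the flag and change variables from $z$ to $x$. The exceptional values of $z'$ contribute at most $4e^{-\lambda/2}$ in norm. We have built, from $O(\lambda)$ queries, a unitary $B_y$ with
$$\|B_y(\sqrt{\mathfrak n_1}\otimes\omega)-\varphi_{\theta,y}\otimes\omega\|\lesssim e^{-\lambda/2}.$$

**Step 4: the reflection.** Let $E$ be the projection onto $\sqrt{\mathfrak n_1}\otimes\omega$. Let $R_\theta$ act as $B_y(2E-I)B_y^*$ when $y$ is regular, and as $-I$ otherwise. For regular $y$, this is within $O(e^{-\lambda/2})$ of $2Q_\theta-I$ in operator norm.

If $Q_\theta w=0$, the irregular $y$ contribute nothing to $R_\theta w+w$, which proves the second bound. They contribute at most $2\Pr(Y\text{ is irregular})^{1/2}\le2e^{-\lambda/2}$ to $\|R_\theta\psi_\theta-\psi_\theta\|$, which proves the first. ∎

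## B Bounding the Fisher Action

**Lemma 6.** *Under Assump. 2, if $\partial_\theta V_\theta$ is $\beta$-smooth, then $\mathbb E_\theta s_\theta^2\le1+2\sqrt d\,\beta|\dot\pi|_\theta^2$.*

*Proof.* Drop the index $\theta$. For a smooth compactly supported vector field $u$, let $\operatorname{div}_\pi u=\nabla\cdot u-\langle u,\nabla V\rangle$. Two integrations by parts give
$$\mathbb E(\operatorname{div}_\pi u)^2=\mathbb E\operatorname{tr}\big((\nabla u)^2\big)+\mathbb E\langle u,\nabla^2V\,u\rangle\le\mathbb E\|\nabla u\|_F^2+\beta\,\mathbb E\|u\|^2 .$$
By density, this bound and the identity $\mathbb E\langle\nabla f,u\rangle=-\mathbb E[f\operatorname{div}_\pi u]$ extend to $f,u\in H^1(\pi)$.

The function $s$ differs from $-\partial_\theta V$ by a constant, so it is $\beta$-smooth. By Assump. 2, both $s$ and $\nabla s$ lie in $H^1(\pi)$. Put $\sigma^2=\mathbb Es^2$, $g^2=\mathbb E\|\nabla s\|^2$ and $v=|\dot\pi|$. Taking $f=s$ in (1), and $u=\nabla s$ above, gives
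$$\sigma^2\le vg,\qquad g^2\le\sigma\,(d\beta^2+\beta g^2)^{1/2}.$$

If $g^2\ge\beta d$, then $g\le\sqrt{2\beta}\,\sigma$, and so $\sigma^2\le2\beta v^2$. Otherwise $g^2\le\sqrt{2d}\,\beta\sigma$. Then $\sigma^3\le\sqrt{2d}\,\beta v^2$, and we conclude from $\sigma^2\le1+\sigma^3$. ∎

## C Proofs of Corollary 2 and the Examples

**Proof of Cor. 2.** On the $i$-th segment, let
$$F(u)=\log\sum_xe^{-((1-u)\zeta_{i-1}+u\zeta_i)H(x)},\qquad m(u)=\min(u,1-u).$$
The inner product of the two coherent samples at its ends is
$$\exp\big(F(\tfrac12)-\tfrac12F(0)-\tfrac12F(1)\big)=\exp\Big(-\tfrac12\int_0^1mF''\,du\Big).$$
Hence $\int_0^1 mF''\lesssim1$. Also $\int_0^1 F''\le L$, where $L=2+n(\zeta_M-\zeta_0)$.

Traverse the segment at speed $du/d\theta=M\ell\,(m(u)+1/L)$, where $\ell=2\log(1+L/2)$. This takes time exactly $1/M$. The segment's contribution to $\mathcal I$ is
$$\int F''\Big(\frac{du}{d\theta}\Big)^2d\theta=M\ell\int_0^1F''\,(m+1/L)\,du\lesssim M\ell .$$
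So $\mathcal I\lesssim M^2\ell$, and (2) gives $\mathcal A\lesssim M^2\ell/\gamma$. Apply Cor. 1 with $\Lambda=L$. ∎

**Proof of Ex. 1.** Up to a constant, $V_\theta(x)=\|x\|^2/2-\log\sum_ip_ie^{\theta\langle x,y_i\rangle}$. The centers have equal norms, so $\pi_\theta$ is the law of $X=\theta y_I+\xi$, with $I\sim p$ and $\xi$ standard Gaussian. The Hessian of $V_\theta$ is the identity minus $\theta^2$ times a covariance matrix of norm at most $r^2$. We may therefore take $\beta=r^2$.

Next, $\partial_\theta\mathbb Ef(X)=\mathbb E\langle\nabla f(X),y_I\rangle$ gives $\mathcal A\le r^2$. Finally, $s_\theta(X)=\mathbb E[\langle\xi,y_I\rangle\mid X]$ gives $\mathcal I\le r^2$. Thus $\Gamma\lesssim d^{1/4}r^2$. ∎

**Proof of Ex. 2.** We may assume that $\kappa>1$, that the minimizer is $0$, and that $V(0)=0$. Put
$$\alpha_\theta=\beta\kappa^{-\theta},\qquad\mu_\theta=\frac{\alpha_\theta-\alpha}{\beta-\alpha},\qquad V_\theta=(1-\mu_\theta)V+\mu_\theta\frac\beta2\|x\|^2 .$$
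Then $\pi_0$ is Gaussian and $V_1=V$. Each $V_\theta$ is $\beta$-smooth and $\alpha_\theta$-strongly convex, with minimizer $0$. So $\pi_\theta$ has gap at least $\alpha_\theta$, and $\mathbb E_\theta\|x\|^2\le d/\alpha_\theta$. Moreover,
$$\|\nabla s_\theta(x)\|\le|\partial_\theta\mu_\theta|(\beta-\alpha)\|x\|=\alpha_\theta\|x\|\log\kappa .$$
The Poincaré inequality gives $\mathbb E_\theta s_\theta^2\le d\log^2\kappa$, and (2) then gives $\mathcal A\le(d/\alpha)\log\kappa$. Hence
$$\Gamma^2\le1+d\log^2\kappa+\kappa d^{3/2}\log\kappa .$$
Finally, $0\le\Delta\le\frac d2\log\kappa$. ∎

## D Proof of Theorem 4

The product $\beta\mathcal A$ is unchanged by rescaling $x$, so we may choose $\beta$. We construct the instances for $d=3$. Appending standard Gaussian coordinates changes neither the action nor the argument.

**The instances.** Let $\pi_0=\mathcal N(0,I_3)$. Split $\mathsf Q=[-1,1]^3$ into $N=r^{-3}$ cubes of side $2r$, with centers $u_j$ and inscribed open balls $B_j$. Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that is supported in the open unit ball and equals $1$ on the ball of radius $1/2$. For $m\in[1/N,1]$, set
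$$\chi_j(x)=\chi\Big(\frac{x-u_j}r\Big),\qquad\ell=\log(1+mN),\qquad V^j_\theta(x)=\frac{\|x\|^2}2-\theta\ell\,\chi_j(x).$$
Instance $0$ is the constant path $V_\theta^0=\|x\|^2/2$. All the functions $V^j_\theta$ and $\partial_\theta V^j_\theta$ are $\beta$-smooth for some $\beta\lesssim\ell/r^2$.

The Gaussian density is between two positive constants on $\mathsf Q$. In particular, $\pi_0(B_j)\le1/N$, and the ball of radius $r/2$ about $u_j$ has mass at least $c_1/N$ for a universal $c_1\in(0,1)$. For instance $j\ge1$ it follows that
$$1+c_1m\le\frac{Z_1}{Z_0}\le2,\qquad\pi_1(B_j)\ge\frac{c_1m}2,\qquad\frac{\pi_0}2\le\pi_\theta\le\pi_0\,(1+mN\mathbf 1_{B_j}).\tag{6}$$

**The action.** Take $f\in C_c^\infty$ with $\mathcal E_\theta(f)\le1$, and let $\tilde f$ be $f$ minus its Lebesgue average over $\mathsf Q$. By (6), $\mathbb E_0\|\nabla f\|^2\le2$.

The Sobolev–Poincaré inequality on the three-dimensional cube gives $\|\tilde f\|_{L^6(\mathsf Q)}\lesssim1$. By Hölder's inequality, $\int_{B_j}|\tilde f|\lesssim r^{5/2}$. The Gaussian Poincaré inequality gives $\mathbb E_0|f-\mathbb E_0f|\lesssim1$. Since $\pi_0$ is bounded below on $\mathsf Q$, this implies $\mathbb E_0|\tilde f|\lesssim1$. Using (6), $mN\ge1$ and $Nr^3=1$, we obtain
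$$\mathbb E_\theta[\chi_j|\tilde f|]\lesssim mr^{-1/2},\qquad\mathbb E_\theta\chi_j\lesssim m,\qquad\mathbb E_\theta|\tilde f|\lesssim r^{-1/2}.$$
Therefore $|\mathbb E_\theta[s_\theta f]|=\ell\,|\operatorname{Cov}_\theta(\chi_j,\tilde f)|\lesssim\ell mr^{-1/2}$. This gives $\mathcal A\lesssim\ell^2m^2/r$, and
$$\beta\mathcal A\lesssim\ell^3m^2N.\tag{7}$$

**The parameters.** Take $m=8\varepsilon^2/c_1$ for sampling, and $m=8\varepsilon/c_1$ for (Z). Let $L=\log(S/\varepsilon)$, and let $N$ be the largest perfect cube that is at most $c_2S/(m^2L^3)$. Then $\ell\le3L$, so (7) gives $\beta\mathcal A\le S$ for a small universal $c_2$. For $\varepsilon_0$ small enough, we have $1/N\le m\le1$ and $N=\Theta(S/(m^2L^3))$.

**The query bounds.** The oracles of instances $0$ and $j$ agree outside $B_j$. We use the hybrid argument of Bennett et al. (1997).

Let $\Phi^j$ be the final state of a $q$-query quantum algorithm on instance $j$, with measurements deferred. Let $\Phi^0_t$ be its state before query $t$ on instance $0$. Let $E_{t,j}$ project onto the event that query $t$ addresses a point of $B_j$. Replacing the queries one at a time gives $\|\Phi^j-\Phi^0\|\le2\sum_t\|E_{t,j}\Phi_t^0\|$. For fixed $t$ the projections $E_{t,j}$ are mutually orthogonal, so
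$$\sum_{j=1}^N\|\Phi^j-\Phi^0\|^2\le4q^2 .\tag{8}$$

*Sampling.* Let $p_j$ be the probability that the output lies in $B_j$ on instance $j$. By (6) and the Hellinger guarantee, $\sqrt{p_j}\ge\sqrt{c_1m/2}-\varepsilon=\varepsilon$. The balls are disjoint, so (8) gives
$$N\varepsilon^2\le\sum_jp_j\le2+8q^2 .$$
A classical algorithm behaves identically on instances $0$ and $j$ until it queries $B_j$, which gives $N\varepsilon^2\le q+1$. Both claims follow, because $N\varepsilon^2=\Theta(S/(\varepsilon^2L^3))$ and this quantity is large when $\varepsilon_0$ is small.

*Normalization.* Instance $0$ has $\Delta=0$, and by (6) every other instance has $2\varepsilon<\log(1+8\varepsilon)\le\Delta\le1$. The output laws on instances $0$ and $j$ therefore differ by at least $1/3$ in total variation. For a quantum algorithm, (8) gives $N/9\le4q^2$. A classical algorithm must query each $B_j$ with probability at least $1/3$ on instance $0$, so $q\ge N/3$. Here $N=\Theta(S/(\varepsilon^2L^3))$, which completes the proof. ∎
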